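# A Learned Sampling Design for Agnostic Clustering: Near-Optimal Query Complexity for k Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairs must be inspected to partition $n$ items into at most $k$ clusters, so that the number of disagreements with an arbitrary similarity graph is within a factor $1+\epsilon$ of the minimum. The best previous bound is $O(n\max\{k^3/\epsilon^2,k^2/\epsilon^3\}\log^2 n)$. We show that the answer is
$$\min\{n^2,\ nk/\epsilon+n/\epsilon^2\}$$
up to a factor $O(\log k)$, for all $n$, $k$ and $\epsilon$. For every fixed $k$, this determines the query complexity up to constants. Our algorithm learns a sampling design adapted to the unknown errors of a rough initial clustering. It estimates the costs of all clusterings at once, up to a common shift, so its guarantee also holds under arbitrary constraints on the output.

## 1 Introduction

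In entity resolution and crowdsourced categorization, the basic measurement is a judgment of whether two items belong together. These judgments are expensive and need not be consistent. *Correlation clustering* [5] makes no assumption about them and asks for the partition that contradicts the fewest. We consider its active version with at most $k$ clusters. The learner queries pairs one at a time and must return a clustering whose cost is at most $1+\epsilon$ times the optimum.

Ailon, Begleiter and Ezra [1] showed that $O(n\max\{k^3/\epsilon^2,k^2/\epsilon^3\}\log^2 n)$ queries suffice. On the other hand, $\Omega(nk)$ queries are needed even without noise [10]. The correct dependence on $k$ and $\epsilon$, and the need for logarithms in $n$, have remained open. The gap is substantial: even for constant $\epsilon$, the upper bound exceeds the number of pairs once $k\ge n^{1/3}$.

We close this gap up to one factor of $\log k$. First, we prove a lower bound of order $\min\{n^2,nk/\epsilon+n/\epsilon^2\}$. Second, we give a procedure that learns a low-variance sampling design at the same cost as using it. Third, we combine this procedure with a multiscale description of clusterings to obtain an algorithm that makes $O((nk/\epsilon+n/\epsilon^2)\log k)$ queries. Our results concern queries only, and the algorithm takes exponential time.

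## 2 Preliminaries

Let $V$ be a set of $n\ge3$ items, and let $2\le k\le n$ and $\epsilon\in(0,1]$. An unknown graph $G\subseteq\binom V2$ lists the similar pairs. A query reveals whether one pair belongs to $G$. A *$k$-clustering* $\sigma$ is a partition of $V$ into at most $k$ clusters. Let $E(\sigma)$ be the set of pairs that $\sigma$ puts together, and define
$$\mathrm{cost}(\sigma)=|G\,\triangle\,E(\sigma)|,\qquad \mathrm{OPT}=\min_\sigma\mathrm{cost}(\sigma),$$
where the minimum is over $k$-clusterings.

**Definition 1 (Query complexity).** $q^*(n,k,\epsilon)$ is the least $q$ for which some randomized adaptive algorithm, on every $G$, makes at most $q$ queries and with probability at least $2/3$ returns a $k$-clustering of cost at most $(1+\epsilon)\mathrm{OPT}$.

Costs themselves cannot be estimated cheaply to relative accuracy, since telling cost 0 from cost 1 requires finding a single pair. Following [1], we instead estimate differences from a *reference* clustering $\pi$. Put
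$$Y=G\,\triangle\,E(\pi),\qquad S(\sigma)=E(\sigma)\,\triangle\,E(\pi).$$
Thus $Y$ is the set of errors of $\pi$, and $S(\sigma)$ is the set of pairs that $\sigma$ changes. Then
$$\mathrm{cost}(\sigma)=|Y|+|S(\sigma)|-2|S(\sigma)\cap Y|.\tag{1}$$
The first term does not depend on $\sigma$, and the second is known. Only the third has to be estimated, and each query reveals whether a pair is in $Y$.

## 3 Review of Importance Sampling

We first explain why the design should depend on $Y$. Draw $m$ pairs independently from a distribution $\lambda$, and call $I(e)=m\lambda(e)$ the *intensity* at the pair $e$. The sum of $1/I(e)$ over the draws that fall in $S\cap Y$ is an unbiased estimate of $|S\cap Y|$. By Bernstein's inequality [7], with probability at least $1-2e^{-h}$ its error is at most
$$\sqrt{2h\sum_{e\in S\cap Y}\frac1{I(e)}}+\frac{h}{\min_e I(e)}.\tag{2}$$

Suppose that $\pi$ has $k$ equal clusters and that $|Y|$ and $|S\cap Y|$ are of order $n^2/k$. A union bound over all clusterings sets $h\approx n\log k$. To bring (2) down to $\epsilon|Y|$, the uniform design needs $m\approx nk\log k/\epsilon^2$. A design concentrated on $Y$ would need only $m\approx n\log k/\epsilon^2$. We cannot afford to find $Y$, but we do not have to. It suffices that the sum in (2) be small for the sets $S$ that arise from clusterings.

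A second difficulty appears when OPT is small. The permitted error is then also small, and $h\approx n\log k$ is too expensive. We therefore give each clustering its own value of $h$, according to how many items it moves.

## 4 A Lower Bound on the Query Complexity

**Theorem 1.** There is a universal constant $c>0$ such that
$$q^*(n,k,\epsilon)\ \ge\ c\,\min\Big\{n^2,\ \frac{nk}{\epsilon}+\frac n{\epsilon^2}\Big\}.$$

The two terms have different causes. An item may be similar to only an $\epsilon$ fraction of one cluster and to nothing else, and finding that cluster takes about $k/\epsilon$ queries. An item may also be almost equally similar to two clusters, and choosing between them takes about $1/\epsilon^2$ queries. The next section shows that no instance forces the larger cost $k/\epsilon^2$ per item when both $k$ and $1/\epsilon$ are much larger than $\log k$.

## 5 Algorithms

### 5.1 Learning the Design

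Algorithm 1 applies to any finite ground set $D$, any unknown $Y\subseteq D$, and any finite family of sets $S_a\subseteq D$. Each set requests an intensity $u_a$, and the design serves a weighted average of the requests. The weight of a set rises when it contains discovered points of $Y$ at which its request was poorly served.

> **Algorithm 1: Design.**
>
> **Input:** sets $(S_a)_{a\in A}$, numbers $h_a>0$, a scale $w>0$, and $\epsilon\in(0,1]$.
>
> 1. Set
> $$\Delta_a=|S_a|+wh_a,\quad u_a(e)=\frac{h_a\mathbf 1\{e\in S_a\}}{\epsilon^2\Delta_a},\quad m=\Big\lceil\frac{\max_a h_a}{\epsilon^2}+\frac{|D|}{\epsilon w}\Big\rceil.$$
> 2. For $s=1,\dots,m$:
>    - Let $p_s$ be the distribution on $A$ with $p_s(a)\propto\exp(-h_a+\sum_{s'<s}Z_{s'}(a))$.
>    - Let $I_s(e)$ be proportional to $\frac1{\epsilon w}+\sum_a p_s(a)u_a(e)$, with $\sum_e I_s(e)=m$.
>    - Query $e_s\sim I_s/m$ and set $Z_s(a)=\mathbf 1\{e_s\in Y\}\,u_a(e_s)/(wI_s(e_s)^2)$.
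> 3. Let $\bar I=\frac1m\sum_s I_s$. Query $m$ fresh independent draws from $\bar I/m$.
>
> **Return** for each $a$ the sum $\widehat F_a$ of $1/\bar I(e)$ over the fresh draws $e$ that lie in $S_a\cap Y$.

**Theorem 2.** Suppose that $\sum_a e^{-h_a}\le\delta$. Algorithm 1 makes at most $2m$ queries, and with probability at least $1-4\delta$, for all $a\in A$,
$$\big|\widehat F_a-|S_a\cap Y|\big|\le4\epsilon\,\big(|S_a|+wh_a+|Y|\big).$$

The algorithm does not need to know $|Y|$. In its budget $m$, the size of the ground set is divided by $\epsilon$ rather than $\epsilon^2$. This is what separates $k$ from $1/\epsilon^2$ in our final bound.

### 5.2 A Near-Optimal Algorithm for k Clusters

**Describing a clustering.** Regard the reference $k$-clustering $\pi$ as a map $V\to[k]$. A *labeling* is a map $\tau:V\to[2k]$. It induces a partition, so $E(\tau)$ and $S(\tau)$ are defined. An item $v$ is *moved* by $\tau$ if $\tau(v)\ne\pi(v)$, and $\ell(\tau)$ is the number of moved items. To *reset* $v$ is to change its label to $\pi(v)$.

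We represent a $k$-clustering $\sigma$ by a labeling $\tau_\sigma$ that induces it. A cluster $Q$ of $\sigma$ receives the label of a cluster $P$ of $\pi$ if $|P\cap Q|>\frac12\max\{|P|,|Q|\}$. Each cluster is in at most one such pair. The other clusters of $\sigma$ receive distinct labels above $k$.

**Scales.** Let $P_v$ be the cluster of $\pi$ that contains $v$. The *scale* $t(v)$ is the largest power of two not exceeding $\min\{|P_v|,n/k\}$. Let $t_1<\dots<t_r$ be the scales that occur, so that $r\le k$. The scale $t(e)$ of a pair is the smaller scale of its two items. Define
$$D_i=\{e:t(e)=t_i\},\qquad D_{\le i}=\{e:t(e)\le t_i\},$$
and put $b_i=kt_{i+1}$ for $i<r$ and $b_r=n$.

Algorithm 2 handles one of these sets of pairs. Its first step screens out items with few errors, which removes the factor $\log n$ that naming a moved item would otherwise cost.

> **Algorithm 2: Block$(D,t,b)$.** Let $\delta=1/(200k)$ and $L=\log(2/(\epsilon\delta))$.
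>
> 1. Query each pair of $D$ independently with probability $\min\{1,L/(\epsilon t)\}$. Let $U$ be the set of endpoints of the queried pairs that lie in $Y$.
> 2. Let $A$ be the set of labelings $\tau$ that move only items of $U$ and have $1\le\ell(\tau)\le b$. If $A\neq\emptyset$, run Algorithm 1 on $D$, with unknown set $Y\cap D$ and
> $$S_\tau=S(\tau)\cap D,\qquad h_\tau=\ell(\tau)\log\frac{4ek|U|}{\ell(\tau)}+\log\frac1\delta,\qquad w=\frac tL.$$
>
> **Return** the following function of labelings $\tau$ with $\ell(\tau)\le b$: reset all items outside $U$ to obtain $\tau'$, and output $\widehat F_{\tau'}$, or $0$ if $\tau'=\pi$.

> **Algorithm 3: Cost estimation.**
>
> 1. Compute a reference $k$-clustering $\pi$ by truncated pivoting (Lemma 4).
> 2. For $i=1,\dots,r$, let $F_i=\mathrm{Block}(D_i,t_i,b_i)$ and $F_{\le i}=\mathrm{Block}(D_{\le i},t_i,b_i)$. Put $F_{\le0}=0$.
>
> **Return** the following function $f$. Given $\sigma$, let $j$ be the largest index with $kt_j<\ell(\tau_\sigma)$, or $0$ if there is none. Let $\tau_i$ be $\tau_\sigma$ with all items of scale below $t_i$ reset. Then
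> $$f(\sigma)=|S(\sigma)|-2\Big(F_{\le j}(\tau_\sigma)+\sum_{i>j}F_i(\tau_i)\Big).$$

**Theorem 3.** There is a universal constant $C$ with the following property. Run Algorithm 3 with accuracy $10^{-6}\epsilon$, and abort it if it would make more than
$$C\Big(\frac{nk}\epsilon+\frac n{\epsilon^2}\Big)\log k$$
queries. With probability at least $9/10$ it does not abort, and every $k$-clustering $\sigma$ satisfies
$$(1-\epsilon)\,\mathrm{cost}(\sigma)\le f(\sigma)+\mathrm{cost}(\pi)\le(1+\epsilon)\,\mathrm{cost}(\sigma).$$

The shift $\mathrm{cost}(\pi)$ is unknown, but it does not affect minimization. Apply the theorem with $\epsilon/3$, and note that $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. A minimizer of $f$ over any class of $k$-clusterings is then within $1+\epsilon$ of the best member of that class. The class may impose size, must-link or geometric constraints, and it may be chosen after the queries. Since one can also query every pair, Theorems 1 and 3 give our main conclusion.

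**Corollary 1.** For universal constants $c,C>0$,
$$c\min\Big\{n^2,\frac{nk}\epsilon+\frac n{\epsilon^2}\Big\}\le q^*(n,k,\epsilon)\le C\min\Big\{n^2,\Big(\frac{nk}\epsilon+\frac n{\epsilon^2}\Big)\log k\Big\}.$$

We do not know whether the factor $\log k$ is necessary, or whether the same number of queries suffices in polynomial time for fixed $k$ and $\epsilon$.

## 6 Discussion and Prior Art

**Clustering with relative error:** When the whole graph is available, there are approximation schemes for fixed $k$ [14, 17]. The closest work on queries is [1]. We take from it the plan of estimating differences from a reference clustering, and the use of sampling rates inversely proportional to cluster sizes. In [1] the reference determines the design, whereas ours also adapts to the errors of the reference. Tao [20] preserves all costs up to an unknown common shift, as in Theorem 3, for monotone classifiers.

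**Other query models for clustering:** With no limit on the number of clusters, truncated versions of the pivot algorithm [2] attain expected cost at most three times the optimum plus $O(n^3/q)$ with $q$ queries [8, 13]. Lemma 4 uses this truncation and shows that the $k$-cluster optimum absorbs the additive term. Exact recovery of a planted clustering has been studied under independent noise [10, 18]. That model restricts the errors, while ours are arbitrary.

**Agnostic active learning:** Lower bounds that are quadratic in the ratio of noise to excess error are classical [6, 16], and Lemma 3 proves one for clusterings. Hanneke [15] gave a general upper bound with this leading term. For clusterings, with the target accuracy set from a known OPT, it gives $\tilde O(n/\epsilon^2+n^3/(\epsilon\,\mathrm{OPT}))$ queries. This has the form of our bound when $\mathrm{OPT}\approx n^2/k$. However, it is vacuous when $\mathrm{OPT}\le n/\epsilon$, and the predictor it returns need not be a clustering. The general multiplicative guarantee of [19] depends on the disagreement coefficient, which is too large to be useful for clusterings [1].

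**Learning a design:** Algorithm 1 solves a game by exponential weights [12], using importance-weighted feedback as in [4, 9]. Choosing one sampling distribution to control the variance of every candidate is familiar from contextual bandits [3, 11]. Here the variance depends on the unknown set $Y$, so the objective of the design must itself be estimated from queries.

## A Outline and Notation

Appendix B proves Theorem 1. Appendix C proves Theorems 2 and 3, and then the lemmas used for Theorem 3. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants. By Cauchy–Schwarz, any $k$-clustering puts together at least
$$\frac{x^2}{2k}-\frac x2\tag{3}$$
of the pairs inside any given set of $x$ items.

## B Proof of Theorem 1

Fix an algorithm that satisfies Definition 1 with $q$ queries. We may assume that it never repeats a query. When $G$ is random, we fix the algorithm's coins so that it still succeeds with probability at least $2/3$.

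*Proof of Theorem 1.* It suffices to show that $q=\Omega(\min\{n^2,n/\epsilon^2\})$ and that $q=\Omega(\min\{n^2,nk/\epsilon\})$.

The first bound follows from Lemma 3 when its hypotheses hold. Otherwise $\min\{n^2,n/\epsilon^2\}=O(n)$, and it follows from Lemma 1.

The second bound follows from the first if $k<128$. It follows from Lemma 1 if $\epsilon>1/4$ or $k>n/44$. Lemma 2 covers the remaining case. ∎

**Lemma 1.** $q\ge nk/144$.

*Proof.* Let $g=\min\{\lfloor k/2\rfloor,\lfloor n/3\rfloor\}\ge k/6$ and $s=\lfloor n/(3g)\rfloor\ge n/(6g)$. Partition $V$ into $g$ small clusters of size $s$ and $g$ large clusters of size at least $2s$. Call this clustering $\sigma_0$. On $G_0=E(\sigma_0)$ the optimum is zero, so the algorithm returns $\sigma_0$ with probability at least $2/3$.

A *cell* is the set of pairs between one item $v$ of a small cluster and one large cluster $P$. There are $g^2s\ge nk/36$ cells, and they are disjoint. If one cell is added to $G_0$, then $\sigma_0$ costs at least $2s$, while moving $v$ to $P$ costs $s-1$. So $\sigma_0$ is no longer an acceptable answer.

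Suppose that $q<nk/144$. Then each run on $G_0$ misses at least $3/4$ of the cells. If a uniformly random cell is added, the algorithm still returns $\sigma_0$ with probability at least $\frac23\cdot\frac34>\frac13$. This is a contradiction. ∎

**Lemma 2.** If $128\le k\le n/44$ and $\epsilon\le1/4$, then $q\ge n^2/(256d)$, where $d=\lceil10+\epsilon n/k\rceil$.

*Proof.* **Step 1: The instance.** The hypotheses give $d\le n/(2k)$. Let $g=\lfloor n/(2kd)\rfloor\ge1$ and $B=kg$, so that $B\ge n/(4d)$. Fix $B$ disjoint *bundles* of $d$ items each. The remaining $N=n-Bd\ge n/2$ items are *free*. Each free item independently chooses a uniform bundle and is joined to its $d$ members. There are no other edges, so $|G|=Nd$.

Split the bundles into $k$ fixed groups of $g$ bundles. Let $\sigma_0$ have one cluster per group, consisting of its bundles and the free items that chose them. Then $G\subseteq E(\sigma_0)$.

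**Step 2: A good answer contains half of the edges.** Let $e_0=n^2/(2k)-n/2$. By (3), $|E(\sigma)|\ge e_0$ for every $k$-clustering $\sigma$. If $N_i$ is the number of free items in the $i$-th cluster of $\sigma_0$, then
$$|E(\sigma_0)|-e_0=\tfrac12\sum_i(N_i-N/k)^2.$$
This has mean at most $N/2$, so it is at most $5N$ with probability at least $9/10$.

Suppose that this holds and that the output $\widehat\sigma$ is acceptable. For every $\sigma$ we have $\mathrm{cost}(\sigma)=|E(\sigma)|-|G|+2|G\setminus E(\sigma)|$. Therefore
$$|E(\widehat\sigma)|+2|G\setminus E(\widehat\sigma)|\le(1+\epsilon)(e_0+5N)\le e_0+N(10+\epsilon n/k)\le e_0+Nd.$$
It follows that, with probability at least $1/2$, both
$$|E(\widehat\sigma)|\le n^2/k\qquad\text{and}\qquad|G\cap E(\widehat\sigma)|\ge Nd/2\ge nd/4.\tag{4}$$

**Step 3: Few edges can be located.** An informative query tests whether a given free item chose a given bundle. Conditionally on the answers so far, an item with no positive test is uniform over its untested bundles.

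Call a free item *resolved* if it has a positive test or is tested more than $B/2$ times. At most $2q/B$ items are tested that often. A test of a currently unresolved item is positive with conditional probability at most $2/B$. So the expected number of resolved items is at most $4q/B$.

Each resolved item has $d$ edges. Given the final transcript, any pair containing an unresolved free item is an edge with probability at most $2/B$. Hence
$$\mathbb E\big[|G\cap E(\widehat\sigma)|\,\mathbf 1\{|E(\widehat\sigma)|\le n^2/k\}\big]\le\frac{4qd}B+\frac{2n^2}{kB}\le\frac{16qd^2}n+\frac{nd}{16}.$$
By (4), the left side is at least $nd/8$. Rearranging proves the lemma. ∎

**Lemma 3.** If $\epsilon\le1/8$ and $n\ge160^2$, then $q\ge n/(512\gamma^2)$, where $\gamma=4(\epsilon+20/\sqrt n)\le1$.

*Proof.* **Step 1: The instance.** Draw independent uniform signs $z_v$. Given $z$, draw independent signs $x_{uv}$ with means $\gamma z_uz_v$, and let $G=\{uv:x_{uv}=1\}$. Put $\xi_{uv}=x_{uv}-\gamma z_uz_v$ and $\Phi(\sigma)=\sum_{Q\in\sigma}(\sum_{v\in Q}z_v)^2$. Then
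$$\mathrm{cost}(\sigma)=|G|-\frac\gamma2(\Phi(\sigma)-n)-\sum_{e\in E(\sigma)}\xi_e.$$

**Step 2: A good answer is correlated with $z$.** For $W\subseteq V$, let $\xi(W)$ be the sum of $\xi_e$ over the pairs inside $W$. By Hoeffding's inequality and a union bound, $|\xi(W)|\le n^{3/2}$ for all $W$ with probability at least $1-2(2/e)^n\ge9/10$.

If $W$ includes each cluster of $\sigma$ independently with probability $1/2$, then $\sum_{e\in E(\sigma)}\xi_e=4\,\mathbb E_W\xi(W)-\xi(V)$. On the above event, this has absolute value at most $5n^{3/2}$ for every $\sigma$.

The partition by sign has $\Phi\ge n^2/2$ and cost at most $n^2/2$. So with probability at least $1/2$,
$$\Phi(\widehat\sigma)\ge\frac{n^2}2-\frac{\epsilon n^2+20n^{3/2}}\gamma=\frac{n^2}4.$$
Let $\mathcal E$ be the event that $\Phi(\widehat\sigma)\ge n^2/4$.

**Step 3: Change of measure.** Let $\mathbb P$ be the joint law of $z$ and the transcript. Let $\mathbb P_0$ be their law when the answers are independent fair signs. The chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le q\gamma^2$.

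Under $\mathbb P_0$, the output is independent of $z$. Its clusters of size at most $n/8$ contribute at most $n^2/8$ to $\Phi$. So on $\mathcal E$, one of the at most eight larger clusters has $|\sum_{v\in Q}z_v|\ge n/8$. Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le16e^{-n/128}$. By data processing,
$$q\gamma^2\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2\ge\frac n{512}.\qquad∎$$

## C Upper Bound Proofs

### C.1 Proof of Theorem 2

**Step 1: Properties of one round.** For each $a$ we have $\sum_eu_a(e)\le h_a/\epsilon^2$. Normalizing $I_s$ to total mass $m$ can therefore only increase it, and
$$I_s(e)\ge\frac1{\epsilon w}+\sum_ap_s(a)u_a(e).\tag{5}$$
Since $u_a(e)\le1/(\epsilon^2w)$, it follows that $0\le Z_s(a)\le1$. The mean of $Z_s(a)$ given the earlier rounds is
$$\mu_s(a)=\frac1{mw}\sum_{e\in Y}\frac{u_a(e)}{I_s(e)}.$$
By (5), $\sum_ap_s(a)\mu_s(a)\le|Y|/(mw)$.

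**Step 2: The observed gains are small.** Let $W_s=\sum_a\exp(-h_a+\sum_{s'\le s}Z_{s'}(a))$, so that $W_0\le\delta$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E[W_s\mid\text{earlier rounds}]\le W_{s-1}\Big(1+\frac{2|Y|}{mw}\Big).$$
Thus $\mathbb EW_m\le\delta e^{2|Y|/w}$. By Markov's inequality, $W_m\le e^{2|Y|/w}$ with probability at least $1-\delta$. On this event,
$$\sum_sZ_s(a)\le h_a+2|Y|/w\qquad\text{for all }a.\tag{6}$$

**Step 3: The variances are small.** Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp(\sum_s(\mu_s(a)/2-Z_s(a)))$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\tfrac12\sum_s\mu_s(a)\le\sum_sZ_s(a)+h_a\qquad\text{for all }a.\tag{7}$$
Convexity of $x\mapsto1/x$, together with (6) and (7), gives
$$\sum_{e\in Y}\frac{u_a(e)}{\bar I(e)}\le w\sum_s\mu_s(a)\le4(wh_a+|Y|).$$
Substituting the definition of $u_a$,
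$$h_a\sum_{e\in S_a\cap Y}\frac1{\bar I(e)}\le4\epsilon^2\Delta_a(wh_a+|Y|)\le4\epsilon^2(\Delta_a+|Y|)^2.\tag{8}$$

**Step 4: Estimation.** Condition on a design $\bar I$ that satisfies (8). By (5), $\bar I\ge1/(\epsilon w)$. Apply (2) to each $S_a$ with $h=h_a$. With probability at least $1-2\delta$, for all $a$,
$$\big|\widehat F_a-|S_a\cap Y|\big|\le2\sqrt2\,\epsilon(\Delta_a+|Y|)+\epsilon wh_a\le4\epsilon(\Delta_a+|Y|).$$
The three failure probabilities sum to at most $4\delta$. ∎

### C.2 Proof of Theorem 3

We analyze Algorithm 3 with accuracy $\epsilon$ and rescale at the end. For a labeling $\tau$, let $S^+(\tau)$ be the union of the sets $S(\tau')$ over all $\tau'$ obtained from $\tau$ by resetting a set of items, possibly empty. Resetting items can only shrink $S^+$.

**Step 1: A good event.** By Lemma 4, $|Y|=\mathrm{cost}(\pi)\le603\,\mathrm{OPT}$ with probability at least $0.98$. There are at most $2k$ calls to Algorithm 2. Given $\pi$, the conclusion of Lemma 6 holds for all of them with probability at least $1-12k\delta=0.94$. Assume both events.

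**Step 2: Accuracy.** Fix $\sigma$, and write $\tau=\tau_\sigma$, $S=S(\sigma)$ and $\ell=\ell(\tau)$. By the choice of $j$, we have $\ell\le b_j$ if $j\ge1$, and $\ell(\tau_i)\le\ell\le kt_i\le b_i$ for $i>j$. So every term of $f(\sigma)$ is defined.

The sets $D_{\le j},D_{j+1},\dots,D_r$ partition the pairs, where $D_{\le0}=\emptyset$. No pair of $D_i$ contains an item of scale below $t_i$, so $S(\tau_i)\cap D_i=S\cap D_i$. The quantities estimated by the terms of $f(\sigma)$ therefore add up to $|S\cap Y|$.

By Lemma 5, $|S^+(\tau)|\le13|S|$. If $j\ge1$, the same lemma gives $t_j\ell\le\ell^2/k\le4|S|$. Since the scales are distinct powers of two, it also gives
$$\sum_{i>j}t_i\,\ell(\tau_i)\le\sum_{v\text{ moved}}\ \sum_{i:\,t_i\le t(v)}t_i\le2\sum_{v\text{ moved}}|P_v|\le8|S|.$$
Summing the errors in Lemma 6, the estimate of $|S\cap Y|$ is within $13\epsilon(25|S|+|Y|)$ of its true value. Now use (1) and $|S|\le\mathrm{cost}(\sigma)+|Y|$:
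$$|f(\sigma)+\mathrm{cost}(\pi)-\mathrm{cost}(\sigma)|\le650\epsilon\,(\mathrm{cost}(\sigma)+2|Y|)\le10^6\epsilon\,\mathrm{cost}(\sigma).$$

**Step 3: Counting the queries.** We have $1/t(v)\le2/|P_v|+2k/n$, so $\sum_v1/t(v)\le4k$. Hence
$$\sum_i\frac{|D_i|}{t_i}\le\sum_i\frac{|D_{\le i}|}{t_i}\le2\sum_e\frac1{t(e)}\le8nk.$$
The numbers $b_1,\dots,b_{r-1}$ are at most $n$, and each is at least twice the one before. The function $x\log(4ekn/x)$ is increasing on $(0,n]$. It follows that $\sum_ib_i\log(4ekn/b_i)=O(n\log k)$.

By Lemmas 4 and 6, for every $\pi$ the expected total number of queries is
$$O\Big(\frac{n\log k}{\epsilon^2}+\frac{nk\log(k/\epsilon)}\epsilon\Big).$$
Since $k\log(1/\epsilon)=k\log k+k\log\frac1{k\epsilon}\le k\log k+1/\epsilon$, this is $O((nk/\epsilon+n/\epsilon^2)\log k)$. Aborting at 50 times this bound adds at most $0.02$ to the failure probability, for a total of $0.1$. Replacing $\epsilon$ by $10^{-6}\epsilon$ completes the proof. ∎

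### C.3 Technical Lemmas

The first lemma supplies the reference clustering. The *pivot algorithm* starts with $R=V$. While $R$ is nonempty, it picks a uniform item of $R$, queries it against the rest of $R$, and removes it and its neighbors in $R$ as one cluster. We use the theorem of [2] that its expected cost is at most three times the minimum cost over all partitions, and hence at most $3\,\mathrm{OPT}$.

**Lemma 4.** With at most $400nk$ queries, one can find a $k$-clustering $\pi$ such that $\mathrm{cost}(\pi)\le603\,\mathrm{OPT}$ with probability at least $0.98$.

*Proof.* Run the pivot algorithm, charging $|R|$ for each round. Stop before the total charge would exceed $400nk$, and make the remaining items singletons. Call the result $\pi_0$. Let $\pi$ be a $k$-clustering that minimizes $|E(\pi)\triangle E(\pi_0)|$. Finding it takes no queries.

Let $G[R]$ be the set of edges inside $R$. Call $R$ *sparse* if $|R|\ge2k$ and $|G[R]|\le|R|^2/(8k)$. For sparse $R$, (3) gives
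$$\mathrm{OPT}\ge|R|^2/(4k)-|G[R]|\ge|G[R]|.$$
If $R$ is nonempty and not sparse, a round removes $1+2|G[R]|/|R|\ge|R|/(4k)$ items in expectation. At most $n$ items are ever removed. So in the untruncated run, the expected charge before $R$ first becomes empty or sparse is at most $4nk$.

With probability at least $0.99$, the truncated run reaches that point. It then leaves at most OPT edges among the remaining items, so $\mathrm{cost}(\pi_0)$ exceeds the cost of the untruncated run by at most OPT. With probability at least $0.99$, the untruncated run costs at most $300\,\mathrm{OPT}$. On both events, $\mathrm{cost}(\pi_0)\le301\,\mathrm{OPT}$.

Comparing $\pi$ with an optimal $k$-clustering gives $|E(\pi)\triangle E(\pi_0)|\le\mathrm{OPT}+\mathrm{cost}(\pi_0)$. Therefore $\mathrm{cost}(\pi)\le2\,\mathrm{cost}(\pi_0)+\mathrm{OPT}\le603\,\mathrm{OPT}$. ∎

The next lemma shows that a clustering which moves many items must change many pairs.

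**Lemma 5.** Let $\sigma$ be a $k$-clustering, and let $M$ be the set of items moved by $\tau=\tau_\sigma$. Then
$$\frac{|M|^2}k\le\sum_{v\in M}|P_v|\le4|S(\sigma)|\qquad\text{and}\qquad|S^+(\tau)|\le13|S(\sigma)|.$$

*Proof.* By Cauchy–Schwarz, $|M|^2/k\le\sum_{P\in\pi}|P\cap M|^2\le\sum_{v\in M}|P_v|$.

Let $v\in M$ lie in the cluster $Q$ of $\sigma$. Since $Q$ did not receive the label of $P_v$, we have $|P_v\cap Q|\le\frac12\max\{|P_v|,|Q|\}$. So $v$ lies in $|P_v\triangle Q|\ge|P_v|/2$ pairs of $S(\sigma)$. Summing over $M$ counts each pair at most twice, which gives the second inequality.

Consider a pair in $S(\tau')\setminus S(\tau)$, where $\tau'$ is obtained from $\tau$ by resetting. One of its items, say $v$, is in $M$ and was reset. The other item $u$ keeps its label $\tau(u)$, since otherwise $\tau'$ and $\pi$ would agree on the pair. Membership in $S(\tau')$ then requires $\pi(u)=\pi(v)$ or $\tau(u)=\pi(v)$.

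The first condition holds for $|P_v|$ items $u$. The second holds for fewer than $2|P_v|$, because a cluster $Q'$ that receives the label of $P_v$ has $|Q'|<2|P_v\cap Q'|$. Thus $|S^+(\tau)|\le|S(\sigma)|+3\sum_{v\in M}|P_v|\le13|S(\sigma)|$. ∎

The last lemma gives the guarantee for Algorithm 2.

**Lemma 6.** Let $1\le b\le n$. The expected number of queries of $\mathrm{Block}(D,t,b)$ is
$$O\Big(\frac{b\log(4ekn/b)}{\epsilon^2}+\frac{|D|\log(k/\epsilon)}{\epsilon t}\Big).$$
With probability at least $1-6\delta$, its output $F$ satisfies, for every labeling $\tau$ with $\ell(\tau)\le b$,
$$\big|F(\tau)-|S(\tau)\cap Y\cap D|\big|\le13\epsilon\,\big(|S^+(\tau)\cap D|+t\,\ell(\tau)+|Y\cap D|\big).$$

*Proof.* We have $h_\tau\le b\log(4ekn/b)+\log(200k)$ for all $\tau\in A$. The query bound follows from this, Theorem 2 and the screening probability. Write $Y_D=Y\cap D$, and let $d_v$ be the number of pairs of $Y_D$ that contain $v$.

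**Step 1: Screening.** An item with $d_v>\epsilon t$ is left out of $U$ with probability at most $e^{-L}=\epsilon\delta/2$. Also, $\sum_vd_v=2|Y_D|$ and $\mathbb E|U|\le2L|Y_D|/(\epsilon t)$. By two applications of Markov's inequality, with probability at least $1-2\delta$,
$$\sum_{v\notin U:\ d_v>\epsilon t}d_v\le\epsilon|Y_D|\qquad\text{and}\qquad e^{-L}|U|\le\frac{L|Y_D|}t.\tag{9}$$
Condition on a set $U$ for which (9) holds.

**Step 2: Labelings that move only items of $U$.** At most $\binom{|U|}\ell(2k)^\ell\le(2ek|U|/\ell)^\ell$ members of $A$ move exactly $\ell$ items. So $\sum_{\tau\in A}e^{-h_\tau}\le\delta\sum_{\ell\ge1}2^{-\ell}=\delta$, and Theorem 2 applies.

Let $\tau\in A$ and $\ell=\ell(\tau)\ge1$. Use the inequality $\ell\log(x/\ell)\le x$ with $x=e^{-L}|U|$. Since $\log(4ek)\le L$ and $\log(1/\delta)\le L$,
$$h_\tau\le\ell\log(4ek)+\ell L+e^{-L}|U|+\log(1/\delta)\le3\ell L+L|Y_D|/t.$$
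Hence $wh_\tau\le3t\ell+|Y_D|$. With probability at least $1-4\delta$, every $\tau\in A$ therefore satisfies
$$\big|\widehat F_\tau-|S(\tau)\cap Y_D|\big|\le4\epsilon\,\big(|S(\tau)\cap D|+3t\,\ell(\tau)+2|Y_D|\big).\tag{10}$$
The same bound holds for $\tau=\pi$ with the estimate $0$.

**Step 3: General labelings.** Let $\ell(\tau)\le b$, and let $\tau'$ be $\tau$ with the items outside $U$ reset. The sets $S(\tau)$ and $S(\tau')$ differ only in pairs that contain a moved item outside $U$. By (9),
$$\big||S(\tau)\cap Y_D|-|S(\tau')\cap Y_D|\big|\le\epsilon t\,\ell(\tau)+\epsilon|Y_D|.$$
Add this to (10) for $\tau'$. Since $S(\tau')\subseteq S^+(\tau)$ and $\ell(\tau')\le\ell(\tau)$, the claim follows. ∎
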